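# Testing Independence of Markov Chains Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Several finite-state processes are observed along one trajectory of a joint Markov chain. We ask how many steps are needed to decide whether they evolve as independent chains, or whether the joint transition matrix is $\varepsilon$-far from every product in the spectral distance of Daskalakis, Dikkala and Gravin. Let $N$ be the number of joint states and $n$ the number of states of the largest component. We give a test that needs $\widetilde O((N+n\sqrt N)/\varepsilon)$ steps and runs in time nearly linear in the trajectory length. It assumes nothing about mixing, reversibility, irreducibility or the initial state. We prove a lower bound that matches up to logarithms whenever $\varepsilon\le c\min\{1,\sqrt N/n\}$. For two chains with $n\ge m$ states the rate is $n^{3/2}m^{1/2}/\varepsilon$, although the larger chain alone has about $n^2$ unknown parameters.

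## 1 Introduction

Let $Z_t=(Z_t^1,\dots,Z_t^d)$ be a Markov chain on $[n_1]\times\dots\times[n_d]$ with unknown transition matrix $Q$, where $d\ge2$ and $n_1\ge\dots\ge n_d\ge2$. Put
$$n=n_1,\qquad N=\prod_r n_r,\qquad m=N/n .$$
The components evolve as independent chains when $Q$ is a *product*, $Q=P_1\otimes\dots\otimes P_d$. We measure departures from this hypothesis by the distance of Daskalakis et al. (2018),
$$\mathrm{Dist}(Q,P)=1-\rho\big(\sqrt{Q\circ P}\big),$$
where $\rho$ is the spectral radius and the product and square root are entrywise. This distance governs the decay of the Hellinger affinity between the two trajectory laws (Kazakos, 1978).

Call $Q$ *$\varepsilon$-far* if $\mathrm{Dist}(Q,P)\ge\varepsilon$ for every product $P$. Let $T^\star$ be the least trajectory length at which some test separates products from $\varepsilon$-far matrices with error at most $1/3$, from every initial state.

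With independent observations, independence can be tested much faster than the joint law can be learned. A single trajectory raises two obstacles to the same conclusion. The number of observations available from each state depends on the observations themselves. Moreover, the factors must be estimated along the same trajectory, which may never return to the states where they were estimated. To our knowledge, no finite-sample guarantee below the cost of learning $Q$ was known for this problem without a mixing assumption.

Our contributions are the following.

1. We construct a **test valid for every chain** (Theorem 3). It rejects once the squared Hellinger distance to the best product, summed along the observed path, exceeds $\widetilde O(N+n\sqrt N)$.
2. We deduce the **upper bound** $T^\star=\widetilde O((N+n\sqrt N)/\varepsilon)$, with constants that do not depend on $d$ (Theorem 5).
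3. We prove a **lower bound** of order $(N+n\sqrt N)/\varepsilon$ for $\varepsilon\le c\min\{1,\sqrt N/n\}$ (Theorem 6). When $n=O(m)$, the two bounds match up to logarithms for all $\varepsilon\le c$. When one component dominates and $\varepsilon>\sqrt{m/n}$, they differ by at most a further factor $(n/m)^{1/6}$.

The main technical step controls the error made in centring the largest component, which cannot be estimated accurately from so short a trajectory. Each of its $n$ rows contributes an error to the statistic, and the trajectory decides how heavily that error counts. We show that the errors still cancel across rows. For two given rows, we condition on the order in which the chain visits the $2m$ corresponding joint states. The transitions out of those states then become independent, and the conditioning reveals only $O(m)$ dimensions of each one.

## 2 Related Work

Classical tests of independence and causality for Markov chains are asymptotic and assume ergodicity (Anderson and Goodman, 1957; Kontoyiannis and Skoularidou, 2016). The kernel test of Chwialkowski and Gretton (2014) assumes mixing. Finite-sample testing from one trajectory has concentrated on identity to a *known* chain. Daskalakis et al. (2018) treat symmetric chains with a bound involving the hitting time. Cherapanamjeri and Bartlett (2019) remove that term and obtain $\widetilde O(N/\varepsilon^4)$, and Fried and Wolfer (2022) extend their method to reversible chains. Wolfer and Kontorovich (2020) use another distance, with a bound involving the mixing time. Recent work treats asymptotically optimal sequential tests for ergodic chains (Sethi et al., 2026) and independence for other classes of processes (Yao and Zhou, 2026; Boguslavskaya, 2027).

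For independent samples, the complexity of independence testing in total variation was worked out by Batu et al. (2001), Acharya et al. (2015) and Diakonikolas and Kane (2016). Seyfried et al. (2025) treat Hellinger distance and mutual information. For two chains, our lower bound has the form of their rate on alphabets of sizes $n^2$ and $m^2$.

We use several existing techniques. The lower-triangular sum with harmonic weights is due to Chatterjee and Ramdas (2025). Laumann et al. (2026) apply it to joint independence of i.i.d. data, with the centring estimated on an earlier part of the sample. Our weights are a form of the flattening of Diakonikolas and Kane (2016). Hellinger loss along the path appears in Sart (2014), and chains watched on a subset of states appear in Cherapanamjeri and Bartlett (2019). The hard instances adapt the random signs of Paninski (2008) and the heavy and light symbols used by Chan et al. (2014).

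## 3 Background

Write $Z_t=(X_t,Y_t)$, where $X_t=Z_t^1$ and $Y_t$ takes $m$ values. Operations and inequalities between vectors are entrywise. The vector $e_u$ is the indicator of $u$, and $v^X$ is the $X$-marginal of $v$. For a positive vector $w$, let $\langle u,v\rangle_w=\sum uv/w$, with norm $\|\cdot\|_w$.

Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. On probability vectors, $H^2=2-2\sum\sqrt{pq}$ is jointly convex, does not increase under marginalisation, and is subadditive over products. The *accumulated dependence* is
$$I_t=\min_{P\text{ product}}\ \sum_{s<t}H^2\big(Q(Z_s,\cdot),P(Z_s,\cdot)\big).$$
It is nondecreasing in $t$.

We observe $Z_0,\dots,Z_T$ with $T\ge200N$, and set $L=\lceil\log_2(NT)\rceil$ and $T_0=\lfloor T/200\rfloor$. The letters $c,C$ denote positive absolute constants that may change from line to line. Note that
$$d\le L,\qquad \sum_{r\ge2}n_r^2\le(d-1)n_2^2\le N. \tag{1}$$

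We need two martingale inequalities. First, consider at most $2T$ adapted variables $v_i\in[0,3]$, and let $V$ be the sum of their conditional means. The inequality of Freedman (1975), with a union bound over dyadic ranges of $V$, gives
$$\Big|\sum_i v_i-V\Big|\le C(\sqrt{LV}+L)\quad\text{with probability at least }1-(NT)^{-20}. \tag{2}$$
Second, let $B$ be a sum of martingale differences in a Hilbert space. If the differences have norm at most $4$ and their conditional second moments sum to at most a constant $V$, then Rosenthal's inequality (Pinelis, 1994) gives
$$\mathbb E\|B\|^4\le C(V^2+1). \tag{3}$$
Sequences that end at a random time are padded with zeros.

## 4 The trajectory test

### 4.1 Definition of the statistic

Independently of the chain, draw a time $\tau\ge1$ with $\Pr(\tau>t)=(1-4/T)^t$, and i.i.d. marks $\omega_t$ uniform on $\{0,1,2\}$. Each time $t<\tau$ is a *visit* to $Z_t$ and to $X_t$. Put $\lambda=C_0L^2$ for a large absolute constant $C_0$.

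**Epochs.** For $x\in[n]$ and a power of two $k\le T$, *epoch* $(x,k)$ consists of the visits to $x$ numbered $k+1,\dots,2k$. Let $\mathcal B_{x,k}$ be the set of the first $k$ visits to $x$. For a nonempty epoch, define
$$\hat A_j=\frac3k\sum_{t\in\mathcal B_{x,k}}\mathbf 1\{\omega_t=j\}\,e_{X_{t+1}}\quad(j=0,1,2),\qquad a=\hat A_0+\frac\lambda k. \tag{4}$$
We add the subscript $k$ when the epoch needs to be displayed.

**Phases.** Number the visits to each joint state $z$. A *phase* consists of the visits to $z$ that lie in one epoch and whose numbers lie in one range $[2^g,2^{g+1})$. Each state has at most $2L$ phases, and each epoch contains at most $mL$ phases.

At the start of a phase of $z$, and for each $r\ge2$, let $s_r$ count the earlier visits whose $r$-th coordinate is $z^r$. Let $s_r(w)$ count those among them at which that coordinate moved to $w$. Define
$$b_r(w)=\frac{s_r(w)+\lambda}{s_r+n_r\lambda}. \tag{5}$$
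The phase is *ripe* if $s_r\ge dn_r\lambda$ for every $r\ge2$.

- In a ripe phase, the *outcome* of visit $t$ is $Z_{t+1}$, and $b=b_2\otimes\dots\otimes b_d$.
- In an unripe phase, the outcome is $(X_{t+1},*)$ for a dummy symbol $*$, and $b$ is the point mass on the alphabet $\{*\}$.

**Statistics.** In each phase put $\beta=a\otimes b$ and
$$K(u,v)=\langle e_u-\hat A_1\otimes b,\ e_v-\hat A_2\otimes b\rangle_\beta .$$
Writing $U_1,\dots,U_\ell$ for the outcomes of a phase, we define
$$S=\sum_{\text{phases}}\ \sum_{i=2}^{\ell}\frac1{i-1}\sum_{i'<i}K(U_{i'},U_i). \tag{6}$$
Let $b_t$ be the vector $b$ used at visit $t$. Let $b^\ast(y)$ be the product of the estimates (5) for $y$, computed from all visits. A second statistic checks that these estimates are stable:
$$S'=\sum_{t\text{ in ripe phases}}H^2\big(b_t,b^\ast(Y_t)\big).$$

If $t$ is the $i$-th of the $\ell$ visits of a phase, its total weights in (6) as first and as second argument of $K$ are
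$$c_{1,t}=\sum_{i'=i}^{\ell-1}\frac1{i'},\qquad c_{2,t}=\mathbf 1\{i\ge2\}.$$
Each family sums to $\ell-1$ over the phase. The weights $c_{1,t}$ depend on the future, and the next lemma shows that this costs only a logarithm.

**Lemma 1 (Weighted sums over a phase).** *Attach to the visits of a phase real martingale differences $\mu_t$ with conditional variances at most $\sigma^2$, where $\sigma$ is known at the start of the phase. Then*
$$\Big|\sum_tc_{j,t}\mu_t\Big|\le\sigma\zeta\sqrt\ell\qquad(j=1,2),$$
*where $\zeta^2$ has conditional expectation at most $CL$ at the start of the phase.*

*Proof.* Assume $\sigma>0$. Let $M_i$ be the partial sums, held constant once the phase ends, and put $\zeta=2\max_{i\le T}|M_i|/(\sigma\sqrt i)$. The two weighted sums equal $\sum_{i<\ell}M_i/i$ and $M_\ell-M_1$, which gives the inequality. Doob's inequality on each dyadic range of $i$ gives the moment bound. ∎

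### 4.2 Conditioning on two rows

Fix distinct $x,\tilde x\in[n]$. List the joint states $W_1,W_2,\dots$ at the successive visits to $x$ or $\tilde x$, and end the list with a symbol $\dagger$. We call this list the *trace*. It does not record the times of the visits. Let $X'_i$ be the value of $X$ one step after the $i$-th listed visit.

**Lemma 2 (Transitions given the trace).** *Given the trace, the $X_i'$ are independent, with laws $\tilde q_i$ that depend only on $(W_i,W_{i+1})$. Given the past at the $i$-th listed visit, $\tilde q_i$ has mean $q=Q(W_i,\cdot)^X$. If a positive vector $a$ and a set $G\subseteq[n]$ are known at that visit and $q\le4a$ on $G$, then*
$$\mathbb E\big[\|\tilde q_i\mathbf 1_G\|_a^2\ \big|\ \text{past}\big]\le4(2m+1).$$

*Proof.* By the strong Markov property and the memorylessness of $\tau$, the pair $(X_i',W_{i+1})$ has a conditional law $\pi$ that depends only on $W_i$. The joint law of all these pairs is the product of these kernels, which proves the first two claims. For the third, write $\pi(x'\mid w)$ for the conditional law under $\pi$. The expectation equals
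$$\sum_w\sum_{x'\in G}\pi(x'\mid w)\,\frac{\pi(x',w)}{a(x')}.$$
The last ratio is at most $4$, and $w$ takes at most $2m+1$ values. ∎

The geometric time $\tau$ is needed here. With a fixed horizon we would also have to condition on elapsed times, and $w$ would take too many values.

### 4.3 Level and power

The test rejects if $\tau\le T$ and $\max\{S,S'\}>C_1NL^3$. Otherwise it accepts.

**Theorem 3 (Level and power along the path).** *There are absolute constants $C_0,C_1,C_2$ such that the following hold for every initial state.*

1. *If $Q$ is a product, the test rejects with probability at most $0.1$.*
2. *For every $Q$,*
$$\Pr\big(\text{the test accepts and } I_{T_0}>C_2L^3(N+n\sqrt N)\big)\le0.1 .$$

*Proof sketch.* (i) With idealised centring, $S$ is a weighted squared distance $D$ plus martingale terms of size $\widetilde O(N)$. (ii) By Lemma 2, the centring errors of two different rows have mixed second moment $\widetilde O(m^2)$, so their sum is also $\widetilde O(N)$. (iii) Acceptance therefore forces $D=\widetilde O(N)$. Removing the weights gives $I_\tau=\widetilde O(N+n\sqrt N)$. Appendices A and B contain the full proof. ∎

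### 4.4 Algorithm and complexity

> **Algorithm 1 (Independence test from one trajectory).**
> 1. Draw $\tau$ and the marks. Accept if $\tau>T$.
> 2. Compute (4) for each epoch, and divide the epochs into phases.
> 3. Compute $S$ and $S'$.
> 4. Reject if either exceeds $C_1NL^3$. Otherwise accept.

For $u=(x_u,y_u)$ and $v=(x_v,y_v)$,
$$K(u,v)=\frac{\mathbf 1\{u=v\}}{\beta(u)}-\frac{\hat A_2(x_u)}{a(x_u)}-\frac{\hat A_1(x_v)}{a(x_v)}+\langle\hat A_1,\hat A_2\rangle_a .$$
Each inner sum in (6) thus needs one count and one running total. Entries of (5) can be found by binary search in the lists of transition times, so $S$ costs $\widetilde O(T)$ operations.

The statistic $S'$ can be estimated to additive error $\widetilde O(N)$, which only changes the constants in Theorem 3 when that error is $O(NL^3)$. For this purpose, replace each factor $b_r$ by its value when $s_r$ was last a power of two, and cache the affinities of these factors with the final ones. Appendix A, Step 7, explains how to use the same rounded factors throughout the test, so that both statistics are computed exactly in time $\widetilde O(T)$.

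## 5 The optimal trajectory length

### 5.1 From spectral distance to accumulated dependence

**Lemma 4 (Dependence accumulates from every start).** *If $Q$ is $\varepsilon$-far, $u\ge0$ and $\varepsilon T_0\ge CL^2(u+NL)$ for a sufficiently large $C$, then $\Pr(I_{T_0}\le u)\le0.1$.*

*Proof.* A minimiser in the definition of $I_{T_0}$ can be chosen as a function of the state counts, so there are at most $(T_0+1)^N\le e^{NL}$ candidates. Smooth each candidate by mixing every factor with the uniform kernel, with weight $1/(dT)$. The result $P$ is still a product, and its entries are at least $e^{-2L^2}$. Put $h(z)=H^2(Q(z,\cdot),P(z,\cdot))$. If $I_{T_0}\le u$, then some smoothed candidate satisfies $\sum_{t<T_0}h(Z_t)\le2u+4$.

Fix a smoothed candidate and let $\Lambda=\sum_{t<T_0}\log(Q/P)(Z_t,Z_{t+1})$. With $\theta=1/(2L^2)$,
$$v^{1+\theta}-1-(1+\theta)(v-1)\le11(\sqrt v-1)^2\qquad(0\le v\le e^{1/\theta}).$$
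Indeed, the left side is at most $(v-1)^2$ for $v\le4$, and at most $ev$ for $v>4$. Apply this with $v=Q/P$ and average over a row of $P$. It follows that $\mathbb E\exp(\theta\Lambda-11\sum h(Z_t))\le1$, so
$$\Pr\Big(\Lambda>\varepsilon T_0,\ \sum h(Z_t)\le2u+4\Big)\le e^{22u+44-\theta\varepsilon T_0}.$$

Next let $M=\sqrt{Q\circ P}$, so that $\mathbb Ee^{-\Lambda/2}=(M^{T_0}\mathbf 1)(Z_0)$. We bound the power through a Schur decomposition, as in Henrici (1962). The diagonal part has norm at most $1-\varepsilon$. The strictly triangular part has norm at most $\|M\|_F\le\sqrt N$, and any product containing it $N$ times vanishes. Hence
$$\|M^{T_0}\|\le\sum_{i<N}\binom{T_0}{i}N^{i/2}(1-\varepsilon)^{T_0-i}\le e^{CNL-\varepsilon T_0}.$$
Markov's inequality gives $\Pr(\Lambda\le\varepsilon T_0)\le e^{CNL-\varepsilon T_0/2}$. A union bound over the candidates finishes the proof. ∎

### 5.2 Upper and lower bounds

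**Theorem 5 (Upper bound).** *For all $d\ge2$, all $n_1\ge\dots\ge n_d\ge2$ and all $\varepsilon\in(0,1]$,*
$$T^\star\le C\,\frac{N+n\sqrt N}{\varepsilon}\,\log^5\frac N\varepsilon .$$

*Proof.* At this length, Lemma 4 applies with $u=C_2L^3(N+n\sqrt N)$. By Theorem 3, the two error probabilities are at most $0.1$ and $0.2$. ∎

The guarantee holds from every initial state. A majority vote over $O(\log(1/\delta))$ consecutive segments therefore reduces both errors to $\delta$.

**Theorem 6 (Lower bound).** *For the same sizes and all $\varepsilon\le c$,*
$$T^\star\ge c\left(\frac N\varepsilon+\min\left\{\frac{n\sqrt N}{\varepsilon},\ \frac{(nN)^{2/3}}{\varepsilon^{4/3}}\right\}\right).$$
*In particular, $T^\star=\widetilde\Theta((N+n\sqrt N)/\varepsilon)$ for $\varepsilon\le c\min\{1,\sqrt N/n\}$.*

*Proof sketch.* For the first term, we perturb the uniform chain by small correlations with random signs. For the second, we let $Y$ react only to rare transitions of $X$, and hide those among more frequent transitions to which $Y$ does not react. Appendix C contains the full proof. ∎

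## 6 Discussion

Up to logarithms, we have determined the trajectory length needed to test independence of any number of Markov chains, for all $\varepsilon\le c\min\{1,\sqrt N/n\}$. Apart from a period of two, the hard instances forget their starting point within two steps. In this range, slow mixing therefore costs at most logarithmic factors.

Two questions remain open. We do not know whether any logarithmic factor is necessary. When $n\gg m$ and $\varepsilon>\sqrt{m/n}$, our bounds also differ by the factor $\varepsilon^{1/3}(n/m)^{1/6}$.

## Appendix A. Proof of the level and power guarantee

For the analysis, let the chain run until $\tau$ even if $\tau>T$. The constants in Steps 1–4 do not depend on $C_0$ once $C_0$ is large.

**Step 1: Concentration of the estimates.** Let $q_t$ be the conditional law of the outcome of visit $t$. It is constant within a phase, and $q_t^X=Q(Z_t,\cdot)^X$. For an epoch $(x,k)$ and a visit $t$ in it, define
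$$\bar A=\frac1k\sum_{s\in\mathcal B_{x,k}}q_s^X,\qquad p_t=\bar A\otimes b_t,\qquad G_t=\{x':q_t^X(x')\le4a(x')\}.$$
At the first visit to $x$, put $G_t=[n]$. For $j=1,2$, write $\hat A_j=\bar A+E_j+E_j'$, where
$$E_j=\frac1k\sum_{s\in\mathcal B_{x,k}}\big(3\cdot\mathbf 1\{\omega_s=j\}e_{X_{s+1}}-q_s^X\big)\mathbf 1_{G_s}$$
and $E_j'$ is the same sum with $G_s^c$ in place of $G_s$. Also put
$$h=\sum_{s\in\mathcal B_{x,k}}q_s^X\mathbf 1_{G_s^c},\qquad \hat h=\sum_{s\in\mathcal B_{x,k}}e_{X_{s+1}}\mathbf 1_{G_s^c}.$$

Let $\mathcal E$ be the event that, in every epoch, (2) holds for each coordinate of $k(\hat A_j-\bar A)$, $kE_j$ and $kE_j'$, and for $\|\hat h\|_1-\|h\|_1$. Then $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, for large $C_0$,
$$\tfrac12\Big(\bar A+\frac\lambda k\Big)\le a\le2\Big(\bar A+\frac\lambda k\Big),\qquad |E_j|+|E_j'|\le C\sqrt{L/\lambda}\;a\le a. \tag{7}$$

Define the weighted distances
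$$D_t=\sum_u\frac{(q_t(u)-p_t(u))^2}{q_t(u)+\beta(u)},\qquad D=\sum_tD_t ,$$
where $t$ runs over the visits in all epochs. On $\mathcal E$ we have $p_t\le2\beta$, and hence
$$D_t\le4H^2(q_t,p_t)\le8. \tag{8}$$
Cauchy–Schwarz in the $Y$-coordinate gives $D_t\ge\sum(q_t^X-\bar A)^2/(q_t^X+a)$. Treating $G_t$ and its complement separately, we obtain
$$q_t^X(G_t^c)+\|(q_t^X-\bar A)\mathbf 1_{G_t}\|_a^2\le5D_t\qquad\text{on }\mathcal E. \tag{9}$$

We have both $k|E_j'|\le C(\sqrt{Lh}+L)$ and $k|E_j'|\le3\hat h+h$. Distinguishing $h\ge L$ from $h<L$ gives $(kE_j')^2\le CL(h+\hat h)$. Now use $ka\ge\lambda$, the bound $\|\hat h\|_1\le2\|h\|_1+CL$, and (9). Summing over the at most $L$ values of $k$ yields
$$\sum_{x,k}k\|E_j'\|_a^2\le\frac{CL^2}{\lambda}(D+nL)=\frac C{C_0}(D+nL)\qquad\text{on }\mathcal E. \tag{10}$$

**Step 2: Separating the centring error.** Within a phase, $G=G_t$ is constant. Put
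$$p^{(j)}=(\hat A_j-E_j\mathbf 1_G)\otimes b,\qquad K_0(u,v)=\langle e_u-p^{(1)},e_v-p^{(2)}\rangle_\beta ,$$
and let $S_0$ be the sum (6) with $K_0$ in place of $K$. The $X$-marginal of $p^{(j)}$ equals $\bar A+E_j'\ge0$ on $G$ and $\hat A_j$ elsewhere. By (7), $0\le p^{(j)}\le3\beta$ on $\mathcal E$.

Let $\Gamma_t=\sum_j\|p^{(j)}-p_t\|_\beta^2=\sum_j\|E_j'+E_j\mathbf 1_{G_t^c}\|_a^2$. By (7) and (9),
$$\|E_j\mathbf 1_{G_t^c}\|_a^2\le C(L/\lambda)\,a(G_t^c)\le C(L/\lambda)D_t.$$
Each epoch has at most $k$ visits, so (10) gives
$$\sum_t\Gamma_t\le\frac C{C_0}(D+nL)\qquad\text{on }\mathcal E. \tag{11}$$

Use the identity $\langle w,v\otimes b\rangle_\beta=\langle w^X,v\rangle_a$ to expand $K-K_0$. This gives
$$S-S_0=\sum_{x,k}\Big(R_{x,k}-\langle M_1,E_2\rangle_a-\langle M_2,E_1\rangle_a\Big), \tag{12}$$
$$R_{x,k}=\langle\kappa E_1,E_2\rangle_a-\langle V_1,E_2\rangle_a-\langle V_2,E_1\rangle_a .$$
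Here, with sums over the visits of epoch $(x,k)$,
$$\kappa=\sum_tc_{2,t}\mathbf 1_{G_t},\qquad V_j=\sum_tc_{j,t}(e_{X_{t+1}}-q_t^X)\mathbf 1_{G_t},\qquad M_j=\sum_tc_{2,t}(q_t^X-\bar A-E_j')\mathbf 1_{G_t}.$$
Empty epochs contribute zero. None of these quantities involves $b$ or ripeness. We have $0\le\kappa\le k$, and Cauchy–Schwarz with (9) and (10) gives
$$\sum_{x,k,j}\|M_j\|_a^2/k\le C(D+nL)\qquad\text{on }\mathcal E. \tag{13}$$

**Step 3: The martingale part.** Fix a phase with outcome law $q$, and put $\beta'=\max\{\beta,q/12\}$. Let $K'$ be obtained from $K_0$ by replacing its term $\mathbf 1\{u=v\}/\beta(u)$ with $\mathbf 1\{u=v\}/\beta'(u)$. Then $K'\le K_0$, with equality if $q\le12\beta$. Its Hoeffding decomposition is
$$K'(u,v)=\vartheta+f_2(u)+f_1(v)+\langle e_u-q,e_v-q\rangle_{\beta'},$$
where $f_j$ is $q/\beta'-p^{(j)}/\beta$ minus its mean under $q$, and
$$\vartheta=\sum\left(\frac{q^2}{\beta'}-\frac{q(p^{(1)}+p^{(2)})}\beta+\frac{p^{(1)}p^{(2)}}\beta\right).$$

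On $\mathcal E$ there are two kinds of outcome.

- If $q\le12\beta$, the summand of $\vartheta$ is $(q-p^{(1)})(q-p^{(2)})/\beta$. The uncentred $f_j$ equals $(q-p^{(j)})/\beta$, and $\beta\le q+\beta\le13\beta$.
- If $q>12\beta$, the summand lies in $[6q,13q]$. The uncentred $f_j$ lies in $[0,12]$, and the summand of $D_t$ lies in $[q/2,q]$.

Consequently,
$$cD_t-C\Gamma_t\le\vartheta\le C(D_t+\Gamma_t),\qquad \mathrm{Var}_q(f_j)\le C(D_t+\Gamma_t).$$

The constant term contributes $(\ell-1)\vartheta$ to the phase. By (8), $(\ell-1)D_t\ge\ell D_t-8$. For the linear terms, apply Lemma 1 with $\sigma^2=\mathrm{Var}_q(f_j)$. For any fixed $\eta>0$, each is bounded in absolute value by $\eta\ell\,\mathrm{Var}_q(f_j)+\zeta^2/\eta$. Over the at most $2NL$ phases, $\mathbb E\sum\zeta^2\le CNL^2$.

The last terms of the decomposition, summed over all phases, form a martingale $\Xi$ in real time. Write $B_i=\sum_{i'\le i}(e_{U_{i'}}-q)$. Since $q\le12\beta'$, the increment at the $(i+1)$-th visit of a phase has conditional variance at most $12\|B_i\|_{\beta'}^2/i^2$. For the same reason, $\mathbb E\|B_{i\wedge\ell}\|_{\beta'}^2\le12Ni$. Hence $\mathbb E\Xi^2\le CN^2L^2$.

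Choosing $\eta$ small, we obtain a variable $\xi\ge0$ with $\mathbb E\xi\le CNL^2$ such that, on $\mathcal E$,
$$S_0\ge cD-C\sum_t\Gamma_t-\xi .$$
If moreover $q\le12\beta$ in every phase, then $S_0\le CD+C\sum_t\Gamma_t+\xi$.

**Step 4: Combining the two parts.** Define
$$\psi_{x,k}=k\,\frac{\langle M_1,E_2\rangle_a^2}{\|M_1\|_a^2}+k\,\frac{\langle M_2,E_1\rangle_a^2}{\|M_2\|_a^2},$$
with $0/0=0$. Appendix B proves that, for every $Q$, $x$ and $k$,
$$\mathbb E\psi_{x,k}\le CmL^2,\qquad \mathbb E\Big(\sum_xR_{x,k}\Big)^2\le CN^2L^4. \tag{14}$$
By (12), for any $\eta>0$,
$$|S-S_0|\le\eta\sum_{x,k,j}\frac{\|M_j\|_a^2}k+\frac1\eta\sum_{x,k}\psi_{x,k}+\sum_k\Big|\sum_xR_{x,k}\Big|.$$
Insert (11) and (13). Take $\eta$ small, and then fix $C_0$ large. Markov's inequality yields an event $\mathcal E_1\subseteq\mathcal E$ of probability at least $0.98$ on which
$$S\ge cD-CNL^3, \tag{15}$$
$$S\le CD+CNL^3\quad\text{if }q\le12\beta\text{ in every phase}. \tag{16}$$

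**Step 5: Level.** From now on assume $\tau\le T$. We begin with a counting bound that holds for every $Q$.

Fix $r\ge2$, a value $v\in[n_r]$ and an integer $s\ge0$. A phase with $z^r=v$ and $s_r\le s$ begins at one of the first $s+1$ visits whose $r$-th coordinate is $v$. If $\nu_z$ of those visits are to $z$, then all such phases of $z$ lie within its first $2\nu_z$ visits. Together these phases contain at most $2(s+1)$ visits. Grouping the values of $s_r$ dyadically and using (1), we get
$$\#\{\text{visits in unripe phases}\}\le CNL^3,\qquad \sum_{t\text{ in ripe phases}}\ \sum_{r\ge2}\frac{n_r\lambda}{s_r}\le CNL^3. \tag{17}$$

Now let $Q=P_1\otimes P^Y$ with $P^Y=P_2\otimes\dots\otimes P_d$. Then $\bar A=P_1(x,\cdot)$. With probability at least $0.99$, (2) holds for every count $s_r(w)$, for all $r$, all values $z^r$ and all $s_r\le T$. On that event,
$$s_r(w)+\lambda\ge\Big(1-\frac1{2d}\Big)s_rP_r(z^r,w),\qquad \Big(\sqrt{s_r(w)+\lambda}-\sqrt{s_rP_r(z^r,w)}\Big)^2\le C\lambda .$$
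The first inequality uses $\lambda\ge C_0dL$, with $C_0$ taken large enough in Step 4.

In a ripe phase, $s_r+n_r\lambda\le(1+1/d)s_r$. The first inequality then gives $P^Y(y,\cdot)\le2e\,b\le6b$, so $q\le12\beta$ by (7). In an unripe phase, $q=p_t\le2\beta$ and $D_t=0$.

Normalising a vector at most doubles its distance to a unit vector. The second inequality therefore gives $H^2(b_r,P_r(z^r,\cdot))\le Cn_r\lambda/s_r$. The same bound holds for the final estimate, which uses at least as many visits. Subadditivity, (8) and (17) now give $D+S'\le CNL^3$. By (16), the test accepts if $C_1$ is large. This proves part 1.

**Step 6: Power.** With probability at least $0.94$, the event $\mathcal E_1$ holds and $T_0\le\tau\le T$. Suppose that this happens and the test accepts. By (15), $D+S'\le CNL^3$.

Let $\alpha=\min\{1,\sqrt N/n\}$, and consider a visit $t$ in an epoch $(x,k)$. At an outcome $(x',y')$ where $\max\{q_t,p_t\}\ge\alpha\lambda b_t(y')/k$, (7) gives $q_t+\beta\le5\max\{q_t,p_t\}/\alpha$. At any other outcome, $(\sqrt{q_t}-\sqrt{p_t})^2\le\alpha\lambda b_t(y')/k$. Hence $H^2(q_t,p_t)\le5D_t/\alpha+\alpha\lambda n/k$, and
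$$J:=\sum_tH^2(q_t,p_t)\le5D/\alpha+\alpha\lambda n^2L\le CL^3(N+n\sqrt N).$$

It remains to replace the changing vectors $p_t$ by the rows of one product. Let $A(x,\cdot)$ be the vector $\bar A$ of the last nonempty epoch of $x$, or any distribution if there is none. Let $J_{x,k}$ be the part of $J$ from epoch $(x,k)$. If the next epoch is nonempty, then
$$\bar A_{2k}=\frac12\bar A_k+\frac1{2k}\sum_{t\in(x,k)}q_t^X,$$
and convexity gives $H^2(\bar A_{2k},\bar A_k)\le J_{x,k}/(2k)$. The triangle inequality and Cauchy–Schwarz, with sums over powers of two, give
$$kH^2\big(\bar A_k,A(x,\cdot)\big)\le\Big(\sum_{k'\ge k}\sqrt{(k/k')J_{x,k'}}\Big)^2\le C\sum_{k'\ge k}\sqrt{k/k'}\,J_{x,k'} .$$
The sum of these bounds over $x$ and $k$ is at most $CJ$.

Now use the product with rows $A(x,\cdot)\otimes b^\ast(y)$ in the definition of $I_\tau$. The first visit to each $x$ and each visit in an unripe phase cost at most $2$. By (17),
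$$I_{T_0}\le I_\tau\le C(J+S'+NL^3)\le C_2L^3(N+n\sqrt N).$$
This proves part 2. ∎

**Step 7: The nearly linear implementation.** Modify the test by computing (5) from only the first $\bar s_r$ of the $s_r$ earlier visits, where $\bar s_r$ is the largest power of two not exceeding $s_r$. Call a phase ripe if $\bar s_r\ge dn_r\lambda$ for all $r\ge2$, with $\bar s_r=0$ when $s_r=0$.

Steps 1–4 use only that $b$ is a positive probability vector known at the start of the phase. Steps 5 and 6 change by constant factors, because $\bar s_r\ge s_r/2$. So Theorem 3 holds for the modified test. There are now at most $L\sum_{r\ge2}n_r$ distinct factors $b_r$, with at most $NL$ entries in total by (1). Affinities multiply over products, so $S'$ is computed in $O(NL+dT)$ operations.

## Appendix B. Proof of the bounds on the centring error

We prove (14). Fix $k$ and distinct $x,\tilde x$.

**Step 1: The conditioning.** Let $\mathcal G$ be generated by the trace of $\{x,\tilde x\}$, the marks at the listed visits, and the values $X_{s+1}$ at the visits $s\in\mathcal B_{x,k}\cup\mathcal B_{\tilde x,k}$ that have mark $0$.

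For these two epochs, the phases, the weights $c_{j,t}$, the vectors $a,\bar A,\kappa$ and all the sets $G_t$ involved are $\mathcal G$-measurable. By Lemma 2, the remaining values $X_{t+1}$ are independent given $\mathcal G$, with laws $\tilde q_t$.

The triples $(E_1,E_1',M_1)$ and $(E_2,E_2',M_2)$ and the pair $(V_1,V_2)$ use disjoint sets of these values. They are therefore conditionally independent. For the same reason, $R_{x,k}$ and $R_{\tilde x,k}$ are conditionally independent.

Write $\bar E_j,\bar V_j,\bar R$ for conditional means given $\mathcal G$. The first two are obtained by replacing $e_{X_{t+1}}$ with $\tilde q_t$. Below we work with epoch $(x,k)$, and all quantities are zero if it is empty. Martingales involving $\tilde q_t$ are taken along the listed visits.

**Step 2: The conditional means are small.** Split the sum $k\bar E_j$ into the term from the first visit and one sum $B_{k'}$ for each earlier epoch $k'<k$. By (4), $ka_k\ge k'a_{k'}$ and $ka_k\ge1$. Therefore
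$$\sqrt k\,\|\bar E_j\|_{a_k}\le4+\sum_{k'<k}\|B_{k'}\|_{k'a_{k'}} .$$
The norm applied to $B_{k'}$ is known when epoch $k'$ starts. In that norm, $B_{k'}$ is a sum of at most $k'$ martingale differences, each of size at most $4$. By Lemma 2, each has conditional second moment at most $12(2m+1)/k'$. Inequality (3) and Minkowski's inequality give
$$\mathbb E\big(k\|\bar E_j\|_a^2\big)^2\le Cm^2L^4. \tag{18}$$

**Step 3: The conditional fluctuations.** Apply (2) to the coordinates of $\sum_s\tilde q_s$ and of $k\hat A_0$. This shows that the $\mathcal G$-measurable inequality
$$\sum_{s\in\mathcal B_{x,k}}\tilde q_s\le Cka$$
fails with probability at most $2n(NT)^{-20}$. Since $k\|E_j\|_a^2\le16T^2$ always, the failure event contributes $O(1)$ to each expectation in which we use this inequality.

When the inequality holds, conditional independence gives, for every fixed vector $v$,
$$\mathrm{Var}\big(\langle v,E_j\rangle_a\mid\mathcal G\big)\le\frac9{k^2}\sum_{x'}\frac{v(x')^2}{a(x')^2}\sum_s\tilde q_s(x')\le\frac Ck\|v\|_a^2. \tag{19}$$
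Summing over an orthonormal basis and using (18), we get
$$\mathbb E\,k\|E_j\|_a^2\le C(n+mL^2). \tag{20}$$

Since $M_1$ is conditionally independent of $E_2$, we may take $v=M_1$ and $j=2$ in (19). The same applies to $M_2$ and $E_1$. Thus
$$\mathbb E\psi_{x,k}\le C+C\sum_j\mathbb E\,k\|\bar E_j\|_a^2\le CmL^2,$$
which is the first bound in (14).

**Step 4: Different rows.** The vector $\bar E_2$ is known when the epoch starts. During the epoch, the variables $\langle(\tilde q_t-q_t^X)\mathbf 1_{G_t},\bar E_2\rangle_a$ are martingale differences. Because $q_t^X\le4a$ on $G_t$, Jensen's inequality bounds their conditional variances by $4\|\bar E_2\|_a^2$.

The epoch has at most $mL$ phases, of total length at most $k$. Lemma 1 and Cauchy–Schwarz over the phases give
$$\mathbb E\langle\bar V_1,\bar E_2\rangle_a^2\le CmL^2\;\mathbb E\,k\|\bar E_2\|_a^2\le Cm^2L^4. \tag{21}$$
The same holds with the indices exchanged. Also $|\langle\kappa\bar E_1,\bar E_2\rangle_a|\le k\|\bar E_1\|_a\|\bar E_2\|_a$.

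By Step 1, $\bar R_{x,k}$ is obtained from $R_{x,k}$ by replacing each $E_j$ and $V_j$ with its conditional mean. Hence $\mathbb E\bar R_{x,k}^2\le Cm^2L^4$ by (18) and (21). The same bound holds for $\tilde x$, so
$$\big|\mathbb E[R_{x,k}R_{\tilde x,k}]\big|=\big|\mathbb E[\bar R_{x,k}\bar R_{\tilde x,k}]\big|\le Cm^2L^4 .$$

**Step 5: A single row.** The argument for (21), run in real time and without conditional means, together with (20) gives
$$\mathbb E\langle V_1,E_2\rangle_a^2+\mathbb E\langle V_2,E_1\rangle_a^2\le CmL^2(n+mL^2).$$
For the remaining term, write
$$\langle\kappa E_1,E_2\rangle_a=\langle\kappa E_1,E_2-\bar E_2\rangle_a+\langle E_1-\bar E_1,\kappa\bar E_2\rangle_a+\langle\kappa\bar E_1,\bar E_2\rangle_a .$$
By (18)–(20), its second moment is at most $C(n+m^2L^4)$. Thus $\mathbb ER_{x,k}^2\le C(nm+m^2)L^4$.

Adding the $n$ diagonal terms and the $n(n-1)$ off-diagonal terms gives at most $CN^2L^4$. This is the second bound in (14). ∎

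## Appendix C. Proof of the lower bound

We may leave some states unused by giving them zero incoming probability. They produce zero columns in $\sqrt{Q\circ P}$ and do not affect its spectral radius. At the cost of a constant factor, we can therefore assume that $n_1$ and $n_2$ are even. We also use that the spectral radius of a nonnegative matrix is at most its largest row sum.

**Step 1: The term $N/\varepsilon$.** Pair up the values of each of the first two coordinates. A state $z$ is then described by a block $[z]$, of which there are $N/4$, and two signs. Let $\chi(z)$ be the product of the signs. For $\gamma^2=72\varepsilon\le1$ and independent fair signs $\sigma$, put
$$Q_\sigma(z,z')=\frac{1+\gamma\,\sigma_{[z],[z']}\,\chi(z')}N .$$
The null is the uniform kernel, whose row we denote by $u$.

Every row $q$ of $Q_\sigma$ has uniform $X$- and $Y$-marginals. For any product distribution $p$, this gives $H(u,p)\le\sqrt2H(q,p)$, and so $H^2(q,p)\ge H^2(q,u)/6\ge\gamma^2/36$. All row sums of $\sqrt{Q_\sigma\circ P}$ are thus at most $1-\varepsilon$. Hence $Q_\sigma$ is $\varepsilon$-far.

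Under the null and under every $Q_\sigma$, the blocks $[Z_1],[Z_2],\dots$ are i.i.d. uniform. Condition on them. Under the mixture over $\sigma$, the signs observed on different block transitions are independent. A block transition that occurs $j$ times contributes at most
$$\log(1+\chi^2\text{-divergence})=\log\frac{(1+\gamma^2)^j+(1-\gamma^2)^j}2\le\gamma^4\binom j2$$
to the Kullback–Leibler divergence from the null.

Any two times, adjacent or not, carry the same block transition with probability at most $(4/N)^2$. The total divergence is therefore at most $C\varepsilon^2T^2/N^2$. Pinsker's inequality gives $T^\star\ge cN/\varepsilon$.

This proves the theorem if $n\le m$ or if $n$ is bounded by a constant. From now on, let $n>m$ and let $n$ be large.

**Step 2: Rare and frequent transitions.** Use $g=\lfloor(n-1)/2\rfloor$ *left* states of $X$, $g$ *right* states and one *hub*. With $\eta=C\varepsilon\le1$ for a large constant $C$, and a small constant $c_0$, put
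$$s=c_0\min\left\{\frac{\sqrt{gm}}\eta,\ \frac{(gm^2)^{1/3}}{\eta^{4/3}}\right\},\qquad \alpha=\frac{\eta s}g\le1,\qquad \varphi=\frac12\min\Big\{1,\frac sg\Big\}.$$
Declare each left–right pair $(x,x')$ *frequent* with probability $\varphi$ and *rare* otherwise, independently.

From a left state $x$, the chain $X$ moves with probabilities $A(x,\cdot)$ proportional to these weights: $s$ for the hub, $1$ for each frequent pair, and $\alpha$ for each rare pair. From any other state it moves to a uniform left state. It starts at the hub.

Describe each value of $Y$ by one of $m/2$ blocks and a sign. Under the null, $Y$ is i.i.d. uniform and independent of $X$, so the kernel is a product. The alternative differs only when $X$ makes a rare transition $x\to x'$. The new block $[y']$ is then still uniform, but the new sign is $\sigma(x,x',[y],[y'])$. These signs are independent and fair, and are drawn once as part of the kernel.

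**Step 3: The alternatives are far.** We have $\min\{g,s\}\ge cg^{1/3}$. By Chernoff's inequality, with probability $1-o(1)$ as $n\to\infty$, every left state has at most $\frac34\min\{g,s\}$ frequent pairs. Its total weight is then at most $3s$. Its rare transitions have total probability at least $\eta/12$, and at most the probability of the hub.

Let $q$ be a row of the alternative at a left state, and let $p=p^X\otimes p^Y$ be any product distribution. Minimising separately over each entry of $p^X$ gives
$$H^2(q,p)\ge\frac12\sum_{x'}A(x,x')\,H^2\big(q(\cdot\mid x'),p^Y\big).$$
The conditional law $q(\cdot\mid x')$ is uniform at the hub. At a rare $x'$ it is uniform on half of the values. These two laws are at squared Hellinger distance $2-\sqrt2$.

Match the probability of each rare transition with an equal part of the probability of the hub. The triangle inequality gives $H^2(q,p)\ge c\eta$. The chain is at a left state every second step, so $\rho(\sqrt{Q\circ P})^2\le1-c\eta$ for every product $P$. For a large enough constant in $\eta=C\varepsilon$, the alternative is $\varepsilon$-far with probability $1-o(1)$.

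**Step 4: The two mixtures are close.** Given the kernel, attach to each left state an infinite i.i.d. list of records $(x',[y],[y'],\text{sign of }y')$. To generate the trajectory, repeatedly choose a uniform left state, read its next record, and give $y$ a fair sign.

Reveal an initial part of each list whose length is Poisson, with mean equal to the total weight of that left state. Suppose $T\le gs/2$. By Chernoff's inequality, with probability $1-o(1)$ every revealed part has at least $s/2$ records, and the trajectory uses at most $s/2$ records of each list. It therefore suffices to show that the revealed records do not distinguish the two mixtures.

By Poisson splitting, the records of different pairs $(x,x')$ are independent under both mixtures. Their interleaving is uniformly random, and the hub records have the same law under both.

Consider one left–right pair. Its number of records $j$ and their labels $([y],[y'])$ have the same law under both mixtures. Let $\pi_j$ be the posterior probability that the pair is rare. Then
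$$\Pr(j)\,\pi_j^2\le\frac{(\alpha^j/j!)^2}{\varphi e^{-1}/j!}=\frac{e\,\alpha^{2j}}{\varphi\,j!}.$$
If there are $j'$ distinct labels, the $\chi^2$-divergence between the two conditional laws of the signs is $\pi_j^2(2^{j-j'}-1)$. It vanishes unless two labels coincide, which has probability at most $2j^2/m^2$ and requires $j\ge2$.

Summing over the $g^2$ pairs, the Kullback–Leibler divergence is at most
$$g^2\sum_{j\ge2}\frac{e\,\alpha^{2j}}{\varphi\,j!}\cdot\frac{2^{j+1}j^2}{m^2}\le\frac{Cg^2\alpha^4}{\varphi m^2}\le C\left(\frac{\eta^4s^4}{g^2m^2}+\frac{\eta^4s^3}{gm^2}\right)\le Cc_0^3 .$$
For small $c_0$ and large $n$, Pinsker's inequality rules out a test with both errors at most $1/3$. Hence $T^\star\ge gs/2$, which is the second term of Theorem 6 up to a constant factor. ∎
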